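# OPERATIONS PRESERVING *ml*-QUASICONNECTEDNESS IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which operations on the values of a set-valued mapping preserve *ml*-quasiconnectedness, a substitute for convexity attached to the set order defined by the Minkowski difference. The values are compact convex subsets of $\mathbb R^d$, $d\ge 2$, the ordering cone $K$ is closed, convex, pointed and solid, and an operation may return the empty set. We prove that the preserving operations which commute with translations are exactly the Minkowski differences $C\mapsto C\dot{-}M$. The surjective preserving operations with a closed, translation invariant domain are exactly the maps $C\mapsto T(C\dot{-}M)$, where $T$ is linear and $TK=K$. Neither continuity nor injectivity is assumed. It follows that a surjective operation with nonempty values which leaves all solution sets unchanged is affine. An application to the convergence of solution sets is also given.

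**Keywords.** Minkowski difference; *ml*-quasiconnectedness; Order automorphisms; Painlevé–Kuratowski convergence; Set optimization problems.

## 1. Introduction

In the set approach to set-valued optimization, the values of the objective mapping are compared by an order relation on sets. Karaman *et al.* [1] used the Minkowski difference to define the relation $\preceq_K^{ml}$, under which $A$ dominates $B$ if $B\subseteq A+k$ for some $k$ in the ordering cone $K$. Unlike the lower set less relation, it is a partial order on bounded sets. Khushboo and Lalitha [2] compared the resulting solution concepts.

Han [3] studied the stability of set optimization problems under a connectedness assumption in place of convexity. Ansari, Hussain and Sharma [4] introduced the corresponding notion for $\preceq_K^{ml}$. A mapping $F$ is *ml*-quasiconnected if, for every set $Z$, the points $x$ with $F(x)\preceq_K^{ml}Z$ form an arcwise connected set. Their convergence analysis requires the perturbed mappings to have this property as well.

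Perturbations often arise by applying one operation to every value, for instance by adding a tolerance ball or passing to an enclosing polytope. This leads to the following question, which does not seem to have been considered.

*Which operations $\Phi$ on sets make $\Phi\circ F$ ml-quasiconnected whenever $F$ is ml-quasiconnected?*

One might expect many such operations. For real-valued functions every nondecreasing rescaling works, and for vector functions with the Pareto order each coordinate can be rescaled separately. The naturally quasi *ml*-convex mappings of [4] are stable under the addition of a fixed convex set.

We show that *ml*-quasiconnectedness is rigid. Let the values be compact convex subsets of $\mathbb R^d$, $d\geq2$, and let $K$ be closed, convex, pointed and solid.

- A preserving operation that commutes with translations is a Minkowski difference $C\mapsto C\dot{-}M$ (Theorem 3.1).
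- A surjective preserving operation whose domain is closed and translation invariant has the form $C\mapsto T(C\dot{-}M)$, with $T$ linear and $TK=K$ (Theorem 4.1). The condition on the domain is automatic if the operation has nonempty values.

Both statements fail for $d=1$. The second one determines, in particular, all order automorphisms of $\preceq_K^{ml}$ on compact convex sets.

The closest earlier results concern inclusion and pointwise orders. Gruber [5] determined the maps on compact convex sets that preserve both intersections and convex hulls of unions; see also [6, 7]. Artstein-Avidan and Milman [8] determined the order isomorphisms of convex functions. From this literature we take the general plan of treating first points and then segments. Gardner, Hug and Weil [9] characterized Minkowski addition using continuity and covariance. In mathematical morphology, the operators on arbitrary sets that commute with translations and with all intersections are known to be Minkowski differences [10], and our construction of $M$ in Theorem 3.1 follows that argument.

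These results do not answer our question. The order $\preceq_K^{ml}$ is not a lattice order. Our hypothesis controls intersections only up to unknown translations, and it includes no condition on convex hulls.

Section 2 contains the definitions and some elementary facts. Operations commuting with translations are classified in Section 3, and surjective operations in Section 4. In Section 5, we apply these results to solution sets.

## 2. Preliminaries

Throughout, $Y=\mathbb R^d$ with $d\ge2$, and $\mathbb B$ is the closed Euclidean unit ball. The cone $K\subseteq Y$ is closed, convex and pointed, and $e\in\operatorname{int}K$ is fixed. The dual cone $K^*$ has nonempty interior, whose elements are positive on $K\setminus\{0\}$.

We denote by $\mathscr C$ the family of nonempty compact convex subsets of $Y$, with the Hausdorff metric, and by $h_C$ the support function of $C$. Points are identified with singletons. Standard facts on convex sets can be found in [11]. The Minkowski difference is
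$$C\dot{-}M=\{y\in Y: y+M\subseteq C\},$$
and in proofs we abbreviate it to $C_M$.

**Definition 2.1.** [1] For $A,B\subseteq Y$ with $B\neq\emptyset$, we write $A\preceq_K^{ml}B$ if $B\subseteq A+k$ for some $k\in K$, and $A\prec_K^{ml}B$ if this holds for some $k\in\operatorname{int}K$.

We shorten these symbols to $\preceq$ and $\prec$, and say that $A$ *dominates* $B$ if $A\preceq B$. The empty set dominates nothing. For a point $r$, the relation $A\preceq r$ means $r\in A+K$. On $\mathscr C$, the relation $\preceq$ is a partial order, and it is preserved under Hausdorff limits.

Consider the problem of minimizing $F:S\to\mathscr C$. A point $x\in S$ is an *ml*-minimal solution if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. It is a weak *ml*-minimal solution if no $y\in S$ satisfies $F(y)\prec F(x)$. The two solution sets are denoted by $E(F)$ and $W(F)$.

**Definition 2.2.** [4] Let $S$ be an arcwise connected subset of a normed space. A mapping $F:S\rightrightarrows Y$ is

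(a) *ml*-quasiconnected if, whenever $F(u)\preceq Z$ and $F(v)\preceq Z$, there is a continuous path $\gamma:[0,1]\to S$ from $u$ to $v$ with $F(\gamma(t))\preceq Z$ for all $t$;

(b) strictly *ml*-quasiconnected if, whenever in addition $u\ne v$, there is such a path with $F(\gamma(t))\prec Z$ for all $t\in(0,1)$.

For compact convex values it suffices to consider $Z\in\mathscr C$, since $Z$ can be replaced by its closed convex hull.

A point $a\in A$ is a *minimal point* of $A$ if $A\cap(a-K)=\{a\}$. Every $A\in\mathscr C$ has a minimal point, and $A$ and $A+K$ have the same minimal points.

We call a vector *transversal* if it lies outside $K\cup(-K)$. Since $d\ge2$, the transversal vectors form a nonempty open set, which is invariant under multiplication by nonzero scalars. A segment $[a,p]$ is *transversal* if $p-a$ is. All points of a transversal segment are minimal points of it.

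**Lemma 2.1.** *Let $A,B,M\in\mathscr C$.*

(a) *$A_M\preceq B$ if and only if $A\preceq B+M$, and likewise for $\prec$. Moreover, $(A+M)_M=A$ and $(A_M)_B=A_{M+B}$.*

(b) *$A$ contains a translate of $B$ if and only if $A\preceq B+te$ for all large $t$.*

(c) *If $A\cup B$ is convex, then $(A+M)\cap(B+M)=(A\cap B)+M$.*

(d) *Let $a$ be a minimal point of $A$. If $k\in K$ and $A+k\preceq a$, then $k=0$. If $A\preceq B\preceq a$, then $a\in B\subseteq A$.*

(e) *If $H\subseteq Y$ is open and $(B+K)\cap H=A+K$, then $B+K=A+K$.*

*Proof.* Assertions (a) and (b) follow from the definitions and the cancellation law for compact convex sets.

(c) If $x=a+m=b+m'$ with $a\in A$, $b\in B$ and $m,m'\in M$, then some point $(1-\lambda)a+\lambda b$ lies in $A\cap B$. Adding $(1-\lambda)m+\lambda m'$ to it gives $x$. The other inclusion is clear.

(d) If $a=a'+k+k'$ with $a'\in A$ and $k'\in K$, then $a'=a$, and pointedness gives $k=k'=0$. For the second statement, apply this to a vector $k\in K$ with $B\subseteq A+k$.

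(e) The nonempty set $A+K$ is closed and relatively open in the convex set $B+K$. □

**Definition 2.3.** An *operation* is a map $\Phi:\mathscr C\to\mathscr C\cup\{\emptyset\}$ whose domain $\operatorname{Dom}\Phi=\{C:\Phi(C)\ne\emptyset\}$ is nonempty. It is *surjective* if every member of $\mathscr C$ is a value of $\Phi$. It is a *preserver* if $\Phi\circ F$ is *ml*-quasiconnected for every *ml*-quasiconnected $F:S\to\mathscr C$, where $S$ is any arcwise connected subset of a normed space.

**Example 2.1.** Let $M\in\mathscr C$, and let $T$ be linear with $TK=K$. Then $T$ is invertible, and
$$T(C\dot{-}M)\preceq Z\iff C\preceq T^{-1}Z+M.$$
The same holds for $\prec$. Hence $C\mapsto T(C\dot{-}M)$ is a preserver, and it also preserves strict *ml*-quasiconnectedness. Any preserver followed by this operation is again a preserver, provided that the domain of the composition is nonempty.

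**Example 2.2.** Let $K=\mathbb R^2_+$, $S=[-1,1]$ and $F(x)=\{(\min\{x,0\},\min\{-x,0\})\}$. Both coordinates are monotone, so $F$ is *ml*-quasiconnected. The point $(-1,-1)$ is dominated by $F(-1)+\mathbb B$ and by $F(1)+\mathbb B$, but not by $F(0)+\mathbb B$. Thus $C\mapsto C+\mathbb B$ is not a preserver.

## 3. Preservers Commuting with Translations

We first express the preserver property in terms of the order.

**Proposition 3.1.** *An operation $\Phi$ is a preserver if and only if the following conditions hold for all $A,B,Z\in\mathscr C$.*

(P1) *If $A\preceq B$ and $\Phi(B)\neq\emptyset$, then $\Phi(A)\preceq\Phi(B)$.*

(P2) *If $\Phi(A)\preceq Z$ and $\Phi(B)\preceq Z$, then there is $D\in\mathscr C$ with $A\preceq D$, $B\preceq D$ and $\Phi(D)\preceq Z$.*

*Proof.* Assume (P1) and (P2). Let $F$ be *ml*-quasiconnected, and let $\Phi(F(u))$ and $\Phi(F(v))$ dominate $Z$. Take $D$ from (P2) for $F(u)$ and $F(v)$. There is a path from $u$ to $v$ along which $F$ dominates $D$. By (P1), $\Phi\circ F$ dominates $Z$ along this path.

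Conversely, let $\Phi$ be a preserver. If $A\preceq B$, put $F(t)=|t|B+(1-|t|)A$ on $[-1,1]$. Then $F(s)\preceq F(t)$ for $|s|\le|t|$, so $F$ is *ml*-quasiconnected. Every path from $-1$ to $1$ passes through $0$. Taking $Z=\Phi(B)$ gives (P1).

For (P2), identify the members of $\mathscr C$ with their support functions in the Banach space of continuous functions on the unit sphere. The sets
$$S_A=\{C:A\preceq C\},\qquad S_B=\{C:B\preceq C\}$$
are closed and convex, and both contain the point $te$ for large $t$. Thus $S=S_A\cup S_B$ is arcwise connected. Define $F(C)=C$ on $S$.

If $C\in S$ and $C\preceq Z'\in\mathscr C$, then all the sets $(1-t)C+tZ'$, $t\in[0,1]$, belong to $S$ and dominate $Z'$. Hence $F$ is *ml*-quasiconnected. Under the hypothesis of (P2), there is therefore a path from $A$ to $B$ in $S$ along which $\Phi$ dominates $Z$. This path meets $S_A\cap S_B$, which gives $D$. □

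**Remark 3.1.** The proof tests $\Phi$ only on Lipschitz mappings. Alternatively, it suffices to test arbitrary mappings on planar convex sets. Indeed, write a disc as the union of two poles and continuum many disjoint open arcs joining them. Assign $A$ and $B$ to the poles, and assign to the arcs constant values that exhaust $S_A\cap S_B$. This mapping is *ml*-quasiconnected and again yields (P2). So our results remain true if Definition 2.3 is restricted to either class.

The next lemma recovers a preserver from the points that its values dominate.

**Lemma 3.1.** *Let $\Phi$ be a preserver, let $M\in\mathscr C$, and let $H\subseteq Y$ be nonempty and open with $H+K\subseteq H$. Assume that*
$$\Phi(C)\preceq r\iff C_M\preceq r,\qquad\forall C\in\mathscr C,\ \forall r\in H.\tag{3.1}$$
*Then $\Phi(C)$ is a translate of $C_M$ for every $C\in\mathscr C$. If $H=Y$, then $\Phi(C)=C_M$.*

*Proof.* Every nonempty set dominates a point of $H$, so $\Phi(C)=\emptyset$ if and only if $C_M=\emptyset$. By Lemma 2.1(e),
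$$\Phi(C)+K=C_M+K\quad\text{whenever }\emptyset\neq C_M\subseteq H.\tag{3.2}$$
In this case $\Phi(C)$ and $C_M$ have the same minimal points.

Call a segment $Z\subseteq H$ *admissible* in each of the following cases:

- $Z$ is a point or a transversal segment;
- $Z=[a,p]$ with $p-a\in K\setminus\{0\}$, and there is a transversal $z$ such that $p-a\pm z$ are transversal and $[a-z,a+z]\subseteq H$.

We claim that, for admissible $Z$ and all $C\in\mathscr C$,
$$\Phi(C)\preceq Z\iff C\preceq Z+M.\tag{3.3}$$
For points, this is (3.1).

*Step 1: transversal segments.* By (3.2), $Z\subseteq\Phi(Z+M)$, so (P1) gives the implication from right to left.

If $\Phi(C)\preceq Z$, then (P2) gives $D$ with $C\preceq D$, $Z+M\preceq D$ and $\Phi(D)\preceq Z$. For every $r\in Z$, we have $Z\preceq D_M\preceq r$ by (3.1), and so $r\in D_M$ by Lemma 2.1(d). Hence $Z+M\subseteq D$ and $C\preceq Z+M$.

*Step 2: the remaining admissible segments.* Put $q_\pm=a\pm z$ and $\Delta_\pm=\operatorname{conv}\{a,q_\pm,p\}$. The two triangles have convex union, and their intersection is $Z$. Since $\Delta_\pm+K=[a,q_\pm]+K\subseteq H$, the points $a$ and $q_\pm$ are minimal in $\Delta_\pm$ and in $\Phi(\Delta_\pm+M)$.

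By Step 1, $\Phi(\Delta_\pm+M)\preceq[q_\pm,p]$. Lemma 2.1(d), applied at $q_\pm$, shows that $\Phi(\Delta_\pm+M)$ contains $p$, and therefore contains $Z$. By (P2), there are $D\in\mathscr C$ and $k_\pm\in K$ with
$$D\subseteq\Delta_\pm+M+k_\pm,\qquad\Phi(D)\preceq Z.$$
Now $D_M\preceq a$ by (3.1), and $D_M\subseteq\Delta_\pm+k_\pm$. Lemma 2.1(d) gives $k_\pm=0$, and Lemma 2.1(c) gives $D\subseteq Z+M$. Thus $\Phi(Z+M)\preceq Z$, which proves the implication from right to left.

Conversely, let $\Phi(C)\preceq Z$. By (P2), there are $D\in\mathscr C$ and $k\in K$ with $C\preceq D$, $D\subseteq Z+M+k$ and $\Phi(D)\preceq Z$. Again $D_M\preceq a$, so Lemma 2.1(d) gives $k=0$ and $a+M\subseteq D$. Put
$$D^\pm=\operatorname{conv}\big(D\cup(q_\pm+M)\big).$$
Then $[a,q_\pm]\subseteq D^\pm_M\subseteq\Delta_\pm$. Hence $a$ and $q_\pm$ are minimal in $D^\pm_M$ and in $\Phi(D^\pm)$.

By (P1), $\Phi(D^\pm)\preceq Z$. Lemma 2.1(d) at $a$ gives $p\in\Phi(D^\pm)$, and so $[q_\pm,p]\subseteq\Phi(D^\pm)$. By Step 1, $D_M^\pm\preceq[q_\pm,p]$. Lemma 2.1(d) at $q_\pm$ now gives $p+M\subseteq D^\pm$.

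Given $\xi\in Y$, choose the sign for which $\langle\xi,q_\pm\rangle\le\langle\xi,a\rangle$. Since $a+M\subseteq D$, we obtain
$$h_{p+M}(\xi)\le h_{D^\pm}(\xi)=h_D(\xi).$$
Thus $p+M\subseteq D$. It follows that $Z+M\subseteq D$ and $C\preceq Z+M$, which proves (3.3).

*Step 3: arbitrary sets.* For each $A\in\mathscr C$, all segments in $A+te$ are admissible when $t$ is large. To see this, choose a transversal $z$ so long that $v\pm z$ are transversal whenever $\|v\|\le\operatorname{diam}A$, and then take $t$ with $A+[-z,z]+te\subseteq H$.

Let $A=C_M\ne\emptyset$, take such a $t$, and let $a$ be a minimal point of $A+te$. By (3.2), it is a minimal point of $\Phi(C+te)$. For $p\in A+te$, (3.3) gives $\Phi(C+te)\preceq[a,p]$, and hence $p\in\Phi(C+te)$. By (P1), $\Phi(C)\preceq A+te$. So $\Phi(C)$ contains a translate $A'$ of $A$.

If $Z$ is any segment in $\Phi(C)$, then (3.3), applied to $Z+se$ with $s$ large, shows that $A$ contains a translate of $Z$. Thus the width of $\Phi(C)$ in every direction is at most that of $A'$. Since $A'\subseteq\Phi(C)$, their support functions coincide, and $\Phi(C)=A'$.

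Finally, let $H=Y$ and $A'=A+g$. By (3.2), $A+g+K=A+K$. Hence $\langle\xi,g\rangle=0$ for all $\xi\in K^*$, and $g=0$. □

Since we do not assume that $\Phi$ is continuous, sets with empty interior need a separate argument.

**Lemma 3.2.** *Let $\Phi$ be a preserver and $M\in\mathscr C$. If*
$$\operatorname{int}C_M\subseteq\Phi(C)+K\subseteq C_M+K,\qquad\forall C\in\mathscr C,\tag{3.4}$$
*then $\Phi(C)=C_M$ for all $C\in\mathscr C$.*

*Proof.* Fix $r\in Y$. Call $A\in\mathscr C$ *good* if $r$ is a minimal point of $A$ and $\Phi(A+M)\preceq r$. Since $\Phi(A+M)+K$ is closed, (3.4) shows that $A$ is good whenever it has nonempty interior and $r$ is a minimal point of it.

If $A_1,A_2$ are good and their union is convex, then $A_1\cap A_2$ is good. Indeed, (P2) gives $D\subseteq A_i+M+k_i$ with $k_i\in K$ and $\Phi(D)\preceq r$. By (3.4), $D_M\preceq r$, so $k_1=k_2=0$ by Lemma 2.1(d). Then $D\subseteq(A_1\cap A_2)+M$ by Lemma 2.1(c), and (P1) applies.

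Let $w$ be transversal. Since $-w\notin K$, there is $\xi\in\operatorname{int}K^*$ with $\langle\xi,w\rangle>0$. Let $z_1,\dots,z_{d-1}$ be a basis of $\xi^\perp$, and consider the sets
$$[r,r+w]+\sum_{i=1}^j[0,\sigma_iz_i],\qquad 0\le j\le d-1,\quad\sigma_i\in\{-1,1\}.$$
The point $r$ minimizes $\langle\xi,\cdot\rangle$ on each of them, so it is a minimal point of each. For $j=d-1$ they have nonempty interior and are good. Two of them that differ only in $\sigma_j$ have convex union, and their intersection is the corresponding set with index $j-1$. By downward induction, $[r,r+w]$ is good.

Likewise $[r,r-w]$ is good, and so is the intersection $\{r\}$ of these two segments. Thus $\Phi(r+M)\preceq r$. Together with (P1) and (3.4), this gives (3.1) with $H=Y$. Lemma 3.1 completes the proof. □

**Theorem 3.1.** *Let $\Phi$ be an operation with $\Phi(C+y)=\Phi(C)+y$ for all $C\in\mathscr C$ and $y\in Y$. Then $\Phi$ is a preserver if and only if there is $M\in\mathscr C$ such that*
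$$\Phi(C)=C\dot{-}M,\qquad\forall C\in\mathscr C.$$

*Proof.* Sufficiency is Example 2.1. Let $\Phi$ be a preserver. By translating a member of its domain, we find $C_0$ such that $0$ is a minimal point of $\Phi(C_0)$. Put
$$\mathscr V=\{D\in\mathscr C:D\subseteq C_0,\ \Phi(D)\preceq0\}.$$
By (P1) and Lemma 2.1(d), $0$ is a minimal point of $\Phi(D)$ for every $D\in\mathscr V$.

Suppose that $D\in\mathscr V$, $D'\subseteq D+k$ with $k\in K$, and $\Phi(D')\preceq0$. Then $\Phi(D)+k=\Phi(D+k)\preceq0$, so $k=0$. Combined with (P2), this observation has two consequences:

- any two members of $\mathscr V$ contain a common member of $\mathscr V$;
- every $C$ with $\Phi(C)\preceq0$ dominates a member of $\mathscr V$.

By compactness, $M=\bigcap\mathscr V$ belongs to $\mathscr C$, and $M+\varepsilon\mathbb B$ contains a member of $\mathscr V$ for every $\varepsilon>0$. Therefore
$$0\in\operatorname{int}C_M\ \Longrightarrow\ \Phi(C)\preceq0\ \Longrightarrow\ C_M\preceq0.$$
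Translating $C$ gives (3.4), and Lemma 3.2 applies. □

**Remark 3.2.** If $\Phi$ in Theorem 3.1 is a preserver with nonempty values, then $M$ is a point and $\Phi$ is a translation. So adding a fixed set with more than one point does not preserve *ml*-quasiconnectedness, although it changes no solution set. Passing to the smallest enclosing ball, the bounding box, or the circumscribed polytope with prescribed normals does not preserve it either.

## 4. Surjective Preservers

We now drop the assumption that $\Phi$ commutes with translations. The linear structure must then be recovered from the order.

**Lemma 4.1.** *Let $M\in\mathscr C$, and let $\Phi$ be a surjective preserver with $\operatorname{Dom}\Phi=\{C:C_M\neq\emptyset\}$.*

(a) *There is a linear map $L$ with $LK=K$ such that $L\Phi(C)$ is a translate of $C_M$ for all $C\in\mathscr C$.*

(b) *If every point of $Y$ has the form $\Phi(y+M)$, then there are such a map $L$ and $b\in Y$ with $L\Phi(C)+b=C_M$ for all $C\in\mathscr C$.*

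*Proof.* Put $\varphi(y)=\Phi(y+M)$, and let $I(Z)=\{y\in Y:\varphi(y)\preceq Z\}$ for $Z\in\mathscr C$. A member of $\operatorname{Dom}\Phi$ dominated by $y+M$ must equal $y+k+M$ for some $k\in K$. Hence (P1) and (P2) give the following facts.

(i) $I(Z)-K\subseteq I(Z)$.

(ii) Any finitely many points of $I(Z)$ dominate a common point of $I(Z)$.

(iii) If $I(Z)\ne\emptyset$, then $\Phi(C)\preceq Z$ if and only if $I(Z)$ meets $C_M$, or equivalently $C_M+K$.

For the necessity in (iii), apply (P2) to $C$ and $y+M$ with $y\in I(Z)$.

*Step 1: every $\varphi(x)$ is a point.* Suppose that $\varphi(x)$ contains a segment $[a,a+v]$ with $v\ne0$. Choose a basis $\xi_1,\dots,\xi_d\in K^*$ with $\langle\xi_1+\dots+\xi_d,v\rangle\neq0$, and let $b_1,\dots,b_d$ be the dual basis. After shortening $v$, we may assume that $|\langle\xi_j,v\rangle|<1/(d+1)$ for all $j$. With $c=a+te$, put
$$Z_0=[c,c+v],\qquad Z_i=\{c-b_i\}\quad(1\le i\le d),\qquad Z=\frac1{d+1}\sum_{i=0}^dZ_i.$$
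Fix $t$ so large that $\varphi(x)$ dominates all these sets. Then (iii) applies to each of them.

None of the sets $A_j=\operatorname{conv}\bigcup_{i\ne j}Z_i$, $0\le j\le d$, dominates $Z$. Indeed, $A_0$ lies in a hyperplane orthogonal to $\xi_1+\dots+\xi_d$, so it contains no translate of $Z$. For $j\ge1$, the function $\langle\xi_j,\cdot-c\rangle$ is greater than $-1/(d+1)$ on $A_j+K$, but it takes this value on $Z$.

By surjectivity, $A_j=\Phi(C^j)$ for some $C^j$. By (iii), $I(Z_i)$ meets $C^j_M$ whenever $i\neq j$. By (ii), we can choose $y_i\in I(Z_i)$ with
$$y_i\in C_M^j+K,\qquad\forall j\ne i.$$
Let $\Delta=\operatorname{conv}\{y_0,\dots,y_d\}$. The convex set $\Phi(\Delta+M)$ dominates every $Z_i$, and therefore dominates their average $Z$. So there is $y\in\Delta\cap I(Z)$.

By (i), we may move $y$ in the direction $-e$ until it lies on the boundary of $\Delta$. Then $y\in\operatorname{conv}\{y_i:i\neq j\}$ for some $j$; if $\Delta$ has empty interior, this follows from Carathéodory's theorem. Hence $y\in C^j_M+K$, and (iii) gives $A_j\preceq Z$, a contradiction.

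Thus $\varphi$ is a monotone map from $Y$ to $Y$. Let $H=Y$ if $\varphi$ is onto, and let $H=\varphi(0)+\operatorname{int}K$ otherwise. Then $I(r)\ne\emptyset$ for all $r\in H$.

*Step 2: transversal segments.* By (iii), (P1) and Lemma 2.1(d), we have the following fact.

(iv) If $r\in H$ is a minimal point of $\Phi(C)$, then $r=\varphi(y)$ for some $y\in C_M$.

We use it to compare directions.

(v) Let $J,J'$ be segments. Suppose that $\Phi(J+M)$ is a transversal segment in $H$, and that $\Phi(J'+M)$ contains a nondegenerate segment parallel to it. Then $J$ and $J'$ are nondegenerate and parallel.

Indeed, the two images dominate a common nondegenerate segment. For the set $D$ given by (P2), $\Phi(D)$ is then a transversal segment in $H$. By (iv), $D_M$ has at least two points. Since $D_M$ lies in a translate of $J$ and in a translate of $J'$, (v) follows.

Let $Z=[r,r']\subseteq H$ be transversal, and write $Z=\Phi(C)$. By (iv), $r=\varphi(y)$ and $r'=\varphi(y')$ with $y,y'\in C_M$. The segment $J=[y,y']$ is transversal, because $\varphi$ is monotone. The set $\Phi(J+M)$ is dominated by $Z$ and dominates both $r$ and $r'$. By Lemma 2.1(d), it equals $Z$.

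We claim that $I(r)=y-K$. By (i) and (ii), it suffices to show that $x=y$ whenever $x\in I(r)$ and $y\preceq x$. Put $J'=[x,y']$ and $V=\Phi(J'+M)$. Since $V$ dominates $r$ and $r'$, we have $Z+K\subseteq V+K$. Since $J'\subseteq J+K$, (iii) gives $(V+K)\cap H\subseteq Z+K$. By Lemma 2.1(e), $V+K=Z+K$, and so $Z\subseteq V$. By (v), $J'$ is parallel to $J$. Thus $x-y\in K$ is a multiple of a transversal vector, and $x=y$.

Every point of $H$ is an endpoint of a transversal segment in $H$. We have therefore obtained a map $\psi:H\to Y$ with
$$I(r)=\psi(r)-K,\qquad\varphi(\psi(r))=r,\tag{4.1}$$
such that, for every transversal segment $[r,r']\subseteq H$,
$$\Phi\big([\psi(r),\psi(r')]+M\big)=[r,r'].\tag{4.2}$$

*Step 3: $\psi$ is affine.* By (v) and (4.2), for transversal $r'-r$ the line spanned by $\psi(r')-\psi(r)$ depends only on the line spanned by $r'-r$.

Linearly independent transversal vectors $u,w$ give different lines. Otherwise, for $r\in H$ and small $\varepsilon>0$, the three segments joining $\psi(r)$ to $\psi(r+\varepsilon u)$, $\psi(r-\varepsilon u)$ and $\psi(r+\varepsilon w)$ would be collinear, so one would contain another. By (4.2), (P1) and Lemma 2.1(d), one of $[r,r+\varepsilon u]$, $[r,r-\varepsilon u]$, $[r,r+\varepsilon w]$ would then contain another, which is false.

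Hence $\psi$ maps the vertices of a parallelogram in $H$ with sides $u,w$ to the vertices of a parallelogram:
$$\psi(r+u+w)-\psi(r+w)=\psi(r+u)-\psi(r).$$
For a fixed transversal $u$, the permitted vectors $w$ span $Y$. Thus $\psi(r+u)-\psi(r)$ is locally constant, and hence constant, on the open convex set $H\cap(H-u)$.

It follows that, for arbitrary $v\in Y$, the difference $\psi(r+v)-\psi(r)$ is unchanged by transversal shifts of $r$ within $H\cap(H-v)$. So it also has a constant value, which we call $L(v)$. The map $L$ is additive, since $H$ contains a translate of every finite set. It is injective, since $\psi$ is.

By (4.1), for $r,s\in H$,
$$r\preceq s\iff\psi(r)\in I(s)\iff\psi(r)\preceq\psi(s).$$
Thus $v\in K$ if and only if $L(v)\in K$. In particular, $L$ maps the neighbourhood $(K-e)\cap(e-K)$ of $0$ into the bounded set $(K-L(e))\cap(L(e)-K)$. Therefore $L$ is linear, $LK=K$, and $\psi(r)=Lr+b$ for some $b\in Y$.

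Finally, $L\Phi+b$ is a preserver by Example 2.1. For $s=\psi(r)$ with $r\in H$, (iii) and (4.1) give
$$L\Phi(C)+b\preceq s\iff\Phi(C)\preceq r\iff C_M\preceq s.$$
Lemma 3.1, applied with the open set $\psi(H)$, proves both assertions. □

**Theorem 4.1.** *Let $\Phi$ be a surjective operation whose domain is closed in $\mathscr C$ and invariant under translations. Then $\Phi$ is a preserver if and only if there are $M\in\mathscr C$ and a linear map $T$ with $TK=K$ such that*
$$\Phi(C)=T(C\dot{-}M),\qquad\forall C\in\mathscr C.$$
*Every operation of this form is surjective and has a closed, translation invariant domain.*

*Proof.* The operation $C\mapsto T(C\dot{-}M)$ is a preserver by Example 2.1, and it sends $T^{-1}A+M$ to $A$. Its domain consists of the sets containing a translate of $M$, so it is closed and translation invariant.

Conversely, let $\Phi$ be a preserver. By the Blaschke selection theorem, its domain has a member $M$ of least mean width. For $C\in\operatorname{Dom}\Phi$, the sets $\Phi(C)$ and $\Phi(M)$ dominate a common point. By (P2), $C$ and $M$ dominate some $D\in\operatorname{Dom}\Phi$. Mean width is strictly increasing under inclusion, so $D$ is a translate of $M$. With (P1) and translation invariance, this gives
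$$\operatorname{Dom}\Phi=\{C:C_M\ne\emptyset\}.$$
By Lemma 4.1(a), after replacing $\Phi$ by $L\Phi$ we may assume that
$$\Phi(C)=C_M+g(C),\qquad g(C)\in Y.$$

Fix $\varepsilon>0$ and put $N=M+\varepsilon\mathbb B$. The operation
$$\Phi_\varepsilon(C)=\Phi(C)\dot{-}\varepsilon\mathbb B=C_N+g(C)$$
is a surjective preserver with domain $\{C:C_N\ne\emptyset\}$. We show that it satisfies the hypothesis of Lemma 4.1(b).

Given $r\in Y$, choose $C$ with $\Phi(C)=r+\varepsilon\mathbb B$. Then $C_M=y+\varepsilon\mathbb B$ for some $y$, and so $y+N\subseteq C$. For a unit vector $u$, the point $y+\varepsilon u$ lies on the boundary of $C_M$. Hence there is a unit vector $\xi$ with
$$h_C(\xi)=h_{y+M}(\xi)+\varepsilon\langle\xi,u\rangle.$$
Since $h_C(\xi)\ge h_{y+M}(\xi)+\varepsilon$, we must have $\xi=u$ and $h_C(u)=h_{y+N}(u)$. Thus $C=y+N$ and $\Phi_\varepsilon(y+N)=r$, as required.

Lemma 4.1(b) gives $b_\varepsilon\in Y$ and a linear map $L_\varepsilon$ with $L_\varepsilon K=K$ such that
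$$L_\varepsilon\big(C_N+g(C)\big)+b_\varepsilon=C_N\quad\text{whenever }C_N\ne\emptyset.$$
Since $C_N$ can be any segment, $L_\varepsilon v=\pm v$ for every $v$. The sign is positive for $v\in K$, so $L_\varepsilon$ is the identity. Hence $g$ is constant on $\{C:C_N\neq\emptyset\}$.

As $\varepsilon$ decreases to $0$, these families increase to $\{C:\operatorname{int}C_M\ne\emptyset\}$. After translating $M$, we therefore have $\Phi(C)=C_M$ whenever $C_M$ has nonempty interior. For any $C\in\operatorname{Dom}\Phi$, (P1) now gives
$$\Phi(C)\subseteq\Phi(C+\varepsilon\mathbb B)+K=(C+\varepsilon\mathbb B)_M+K.$$
The compact sets $(C+\varepsilon\mathbb B)_M$ decrease to $C_M$, so $\Phi(C)\subseteq C_M+K$. Thus (3.4) holds, and Lemma 3.2 gives $\Phi(C)=C_M$. The original operation has the required form with $T=L^{-1}$. □

**Remark 4.1.** In contrast to the lattice endomorphisms in [5], the operations in Theorem 4.1 are not assumed to respect convex hulls. In contrast to the isomorphisms in [8], they need not be injective. This is why Minkowski differences appear in the conclusion. We do not know whether the assumption on the domain can be omitted.

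The next two examples show the roles of the other assumptions.

**Example 4.1.** Let $d=1$ and $K=\mathbb R_+$. Then $[a,a+l]\preceq[a',a'+l']$ if and only if $a\le a'$ and $l\ge l'$. So $[a,a+l]\mapsto[a,a+l^2]$ is an order automorphism of $\mathscr C$, and hence a surjective preserver. It also commutes with translations. Thus Theorems 3.1 and 4.1 both fail for $d=1$.

**Example 4.2.** Put $\tau(C)=\min\{t:C\preceq te\}$ and $\Phi(C)=\{\tau(C)e\}$. For each $Z$, the family $\{C:\Phi(C)\preceq Z\}$ is either empty or of the form $\{C:C\preceq te\}$. Hence $\Phi$ is a preserver with domain $\mathscr C$. So surjectivity cannot be omitted from Theorem 4.1, nor commutation with translations from Theorem 3.1.

## 5. Invariance and Convergence of Solution Sets

For the Pareto order, arbitrary strictly increasing rescalings of the criteria leave the efficient solutions unchanged. The next result shows that *ml*-minimal solutions have no such nonlinear symmetries among surjective operations.

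**Theorem 5.1.** *For a surjective map $\Phi:\mathscr C\to\mathscr C$, the following statements are equivalent.*

(a) *$\Phi$ is a preserver.*

(b) *$E(\Phi\circ F)=E(F)$ for every problem with values in $\mathscr C$.*

(c) *$W(\Phi\circ F)=W(F)$ for every problem with values in $\mathscr C$.*

(d) *$\Phi$ is an order automorphism of $(\mathscr C,\preceq)$.*

(e) *$\Phi(C)=TC+b$ for some $b\in Y$ and some linear $T$ with $TK=K$.*

*Proof.* Under (a), the set $M$ in Theorem 4.1 is a point, because the domain contains the singletons. This gives (e). Clearly (e) implies (b) and (c). Also, (d) implies (a), since we can take $D=\Phi^{-1}(Z)$ in (P2).

It remains to derive (d) from (b) or (c). Let $A\lhd B$ mean that $A\preceq B$ and $A\ne B$ in case (b), and that $A\prec B$ in case (c). Problems with two feasible points show that $A\lhd B$ if and only if $\Phi(A)\lhd\Phi(B)$. In both cases,
$$A\preceq B\iff\big(B\lhd C\Rightarrow A\lhd C\ \text{ for all }C\in\mathscr C\big).$$
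For the implication from right to left, take $C=B+te$ and let $t\downarrow0$. Since $\Phi$ is surjective, it follows that $A\preceq B$ if and only if $\Phi(A)\preceq\Phi(B)$. By antisymmetry $\Phi$ is injective, which gives (d). □

Following [4], we write $F_n\xrightarrow{Cml}F$ on $S$ if, for every $\varepsilon>0$ and all large $n$,
$$F_n(x)+\varepsilon\mathbb B\preceq F(x)\quad\text{and}\quad F(x)+\varepsilon\mathbb B\preceq F_n(x),\qquad\forall x\in S.$$
For values in $\mathscr C$, this implies Hausdorff convergence. Indeed, vectors $k,k'\in K$ realizing the two relations satisfy $\|k+k'\|\le2\varepsilon$. Since $K$ is closed and pointed, both have norm $O(\varepsilon)$.

**Theorem 5.2.** *Let $S$ be compact and arcwise connected, and let $F:S\to\mathscr C$ be Hausdorff continuous and strictly ml-quasiconnected. Let $\Phi_n$ be preservers commuting with translations. Assume that the mappings $F_n=\Phi_n\circ F$ have nonempty values and that $F_n\xrightarrow{Cml}F$ on $S$. Then*
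$$E(F_n)=W(F_n)\subseteq E(F),$$
*and $E(F_n)$ converges to $\operatorname{cl}E(F)$ in the sense of Painlevé–Kuratowski.*

*Proof.* By Theorem 3.1, $F_n=F\dot{-}M_n$ for some $M_n\in\mathscr C$. Hence $F_n$ is strictly *ml*-quasiconnected. For strictly *ml*-quasiconnected mappings with nonempty values, minimal and weak minimal solutions coincide [4, Lemma 2.7]. Moreover, $F(y)\prec F(x)$ implies $F_n(y)\prec F_n(x)$. Thus
$$E(F_n)=W(F_n)\subseteq W(F)=E(F).$$

It remains to approximate a given $x\in E(F)$ by points $x_n\in W(F_n)$. Put $Z_n=F_n(x)+M_n\subseteq F(x)$. Since $h_{M_n}\le h_{F(x)}-h_{F_n(x)}$, we have $M_n\to\{0\}$ and $Z_n\to F(x)$. The set
$$\{(y,t)\in S\times(-\infty,0]:F(y)\preceq Z_n+te\}$$
is compact and contains $(x,0)$. Let $(x_n,t_n)$ minimize $t$ on it. Its defining condition is equivalent to $F_n(y)\preceq F_n(x)+te$, so a point $y$ with $F_n(y)\prec F_n(x_n)$ would allow a smaller $t$. Hence $x_n\in W(F_n)$.

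Since $F(x_n)\preceq Z_n$, every cluster point $\bar x$ of $(x_n)$ satisfies $F(\bar x)\preceq F(x)$. If $\bar x\ne x$, strict *ml*-quasiconnectedness gives $y$ with $F(y)\prec F(x)$, a contradiction. Therefore $x_n\to x$. □

**Remark 5.1.** Theorem 5.2 fails for general *ml*-quasiconnected perturbations. On $S=[0,1]$, let
$$F(x)=xe+\mathbb B,\qquad F_n(x)=xe+(1+x/n)\mathbb B.$$
These mappings are Lipschitz, $F$ is strictly *ml*-quasiconnected, and $F_n\xrightarrow{Cml}F$. Each $F_n$ is affine with respect to Minkowski combinations, and hence *ml*-quasiconnected.

For $y\ne x$, the relation $F_n(y)\preceq F_n(x)$ requires $y>x$ and $\operatorname{dist}(-e,K)\le1/n$. So $E(F_n)=W(F_n)=[0,1]$ for large $n$, whereas $E(F)=W(F)=\{0\}$. In particular, the upper convergence asserted in [4, Theorems 4.1 and 4.2] needs an additional hypothesis. Those theorems are not used in this paper.
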